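# A Short Derivation of the Linear MMSE Estimator for Probit Regression and the Rasch Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Lan, Chiang, and Studer obtained the linear minimum mean-squared error (L-MMSE) estimator and its exact error for probit regression with an arbitrary Gaussian prior and bias vector. This paper gives a short, self-contained proof of their theorem in full generality. The cross-covariance between responses and parameters is found by differentiating the mean response with respect to the prior mean, so that no Bussgang decomposition, smoothing, or truncated Gaussian moment is needed. We also derive the closed-form error for the Rasch model by summing covariances twice, without inverting a matrix. This argument allows unequal prior variances, gives the estimator explicitly, and corrects one term in the published Rasch formula.

## 1. Introduction

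This paper simplifies the exact error analysis of linear estimation under the Rasch model (Rasch, 1960). In the probit form of this model, user $u\in\{1,\dots,U\}$ has ability $a_u$, item $i\in\{1,\dots,Q\}$ has difficulty $d_i$, and the response $Y_{u,i}\in\{-1,+1\}$ satisfies

$$
\mathbb P(Y_{u,i}=1\mid a_u,d_i)=\Phi(a_u-d_i). \tag{1}
$$

Throughout, $\Phi$ and $\phi$ are the standard normal distribution function and density.

Lan et al. (2018a) analyze (1) through the best affine estimator of the parameters. Their main result, Theorem 1, gives this estimator and its mean-squared error (MSE) for a general probit model. Their Theorem 3 evaluates the MSE for the Rasch model.

The proof of the main result leaves out the cross-covariance between responses and parameters. For that step it refers to Lan et al. (2018b), which treats the zero-mean case. The proof of the Rasch formula computes every entry of the inverse of a $UQ\times UQ$ matrix.

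### 1.1 Contributions

We prove the main theorem with no additional assumptions and without using results from either paper. The mean response has to be computed in any case, and its Jacobian with respect to the prior mean determines the cross-covariance. The omitted step thus becomes an application of the chain rule. The differentiation device is classical (see Section 2.2); our contribution is the shorter complete proof built on it.

For the Rasch model, we replace the matrix inversion by a direct check that a combination of the user's score and the total score is optimal. We treat unequal ability and difficulty variances at no extra cost, and we correct the numerator of the published formula.

## 2. Rasch Model and Probit Regression

The general probit model is

$$
\mathbf y=\operatorname{sign}(\mathbf z),\qquad \mathbf z=\mathbf D\mathbf x+\mathbf m+\mathbf w, \tag{2}
$$

where $\mathbf D\in\mathbb R^{M\times N}$ and $\mathbf m\in\mathbb R^M$ are known, and $\mathbf w\sim\mathcal N(\mathbf 0,\mathbf I)$ is independent of $\mathbf x$. Scalar functions act entry-wise, and $\operatorname{sign}(0)=1$. The Rasch model is the case $\mathbf x^T=[\mathbf a^T,-\mathbf d^T]$ and $z_{u,i}=a_u-d_i+w_{u,i}$.

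### 2.1 Estimators for Probit Regression

Let $\mathit{MSE}(\hat{\mathbf x})=\mathbb E\|\mathbf x-\hat{\mathbf x}\|^2$. The posterior mean $\hat{\mathbf x}^{\mathrm{PM}}=\mathbb E[\mathbf x\mid\mathbf y]$ minimizes this quantity over all functions of $\mathbf y$. The L-MMSE estimator minimizes it over affine functions. Finding the latter requires the mean of $\mathbf y$, its covariance, and the cross-covariance

$$
\operatorname{Cov}(\mathbf y,\mathbf x)=\mathbb E\big[(\mathbf y-\mathbb E\mathbf y)(\mathbf x-\mathbb E\mathbf x)^T\big].
$$

### 2.2 Existing Derivations

The established route to the cross-covariance goes back to Bussgang (1952). Its shortest form known to us has two stages; see Demir and Björnson (2020) for an exposition.

1. Regress $\mathbf x$ on $z_i$ and check that the residual is uncorrelated with $z_i$. Joint Gaussianity then makes the residual independent of $y_i$.
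2. Evaluate the remaining scalar $\operatorname{Cov}(\operatorname{sign}(z_i),z_i)$, either as a truncated Gaussian moment or by integration by parts.

Lan et al. (2018b) use a lemma of Brillinger for the first stage. For the second, they apply Stein's lemma to a smoothed sign function, and they note that direct evaluation is also possible. Versions with nonzero thresholds appear in the one-bit literature as generalized Bussgang estimators (Wan et al., 2020; Jung et al., 2025, App. A).

Our proof replaces both stages by one differentiation under the integral sign. This is the score-function form of Stein's identity. It is used to compute probit posterior moments in expectation propagation (Rasmussen and Williams, 2006, Sec. 3.9; Minka, 2008), and it also occurs in statistical linearization (Särkkä, 2013). For the covariance of $\mathbf y$, we keep the quadrant identity of Lan et al. (2018a), written as a statement about events. Optimality follows from the usual orthogonality argument, which we include.

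For the Rasch model, we need the arcsine law of Sheppard (1899). We reprove it by the planar argument familiar from Goemans and Williamson (1995). The resulting covariance pattern is that of a balanced two-way random-effects model, where linear prediction from marginal totals is classical; see Robinson (1991) and Searle et al. (1992) for background.

## 3. Main Results

Let $\Phi_2(\cdot,\cdot;\rho)$ be the joint distribution function of a standard Gaussian pair with correlation $\rho\in[-1,1]$. The following is Theorem 1 of Lan et al. (2018a), which we prove in Appendix A.

**Theorem 1.** *In model (2), let $\mathbf x\sim\mathcal N(\bar{\mathbf x},\mathbf C_{\mathbf x})$ with $\mathbf C_{\mathbf x}$ positive definite. Put $\bar{\mathbf z}=\mathbf D\bar{\mathbf x}+\mathbf m$ and $\mathbf C_{\mathbf z}=\mathbf D\mathbf C_{\mathbf x}\mathbf D^T+\mathbf I$, and let $\mathbf S$ be diagonal with $S_{ii}=[\mathbf C_{\mathbf z}]_{ii}^{1/2}$. Define*

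$$
\begin{aligned}
\mathbf c&=\mathbf S^{-1}\bar{\mathbf z},\qquad
\mathbf R=\mathbf S^{-1}\mathbf C_{\mathbf z}\mathbf S^{-1},\qquad
\bar{\mathbf y}=\Phi(\mathbf c)-\Phi(-\mathbf c),\\
[\mathbf C_{\mathbf y}]_{ij}&=2\big(\Phi_2(c_i,c_j;R_{ij})+\Phi_2(-c_i,-c_j;R_{ij})\big)-1-\bar y_i\bar y_j,\\
\mathbf E&=2\operatorname{diag}(\phi(\mathbf c))\,\mathbf S^{-1}\mathbf D\mathbf C_{\mathbf x}.
\end{aligned}
$$

*Then $\mathbf C_{\mathbf y}$ is invertible, and the unique L-MMSE estimator is*

$$
\hat{\mathbf x}=\mathbf E^T\mathbf C_{\mathbf y}^{-1}\mathbf y+\mathbf b,\qquad
\mathbf b=\bar{\mathbf x}-\mathbf E^T\mathbf C_{\mathbf y}^{-1}\bar{\mathbf y}.
$$

*Its error is*

$$
\mathit{MSE}(\hat{\mathbf x})=\operatorname{tr}\big(\mathbf C_{\mathbf x}-\mathbf E^T\mathbf C_{\mathbf y}^{-1}\mathbf E\big).
$$

**Remark 1.** The original statement leaves the invertibility of $\mathbf C_{\mathbf y}$ implicit and defines $\Phi_2$ only for $\rho\in[0,1)$. A wider range is needed, since $R_{ii}=1$ and $R_{ij}$ can be negative. Our proof covers all of these cases at once.

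Because $\hat{\mathbf x}$ is a function of $\mathbf y$, we also recover their bound for the posterior mean.

**Corollary 2.** $\mathit{MSE}(\hat{\mathbf x}^{\mathrm{PM}})\le\operatorname{tr}(\mathbf C_{\mathbf x}-\mathbf E^T\mathbf C_{\mathbf y}^{-1}\mathbf E)$.

### 3.1 First Case: Unknown Item Parameters

Suppose that all $UQ$ responses are observed. Let the parameters $a_u\sim\mathcal N(0,\sigma_a^2)$ and $d_i\sim\mathcal N(0,\sigma_d^2)$ be mutually independent, with $\sigma_a,\sigma_d>0$. Write $T_u=\sum_iY_{u,i}$ for the score of user $u$ and $T=\sum_uT_u$ for the total score. The next result is proved in Appendix B.

**Theorem 3.** *Let $\sigma^2=\sigma_a^2+\sigma_d^2+1$, and define*

$$
s_a=\frac2\pi\arcsin\frac{\sigma_a^2}{\sigma^2},\qquad
s_d=\frac2\pi\arcsin\frac{\sigma_d^2}{\sigma^2},\qquad
\kappa=\sqrt{\frac2\pi}\,\frac{\sigma_a^2}{\sigma},
$$

$$
\alpha=1+(Q-1)s_a-s_d,\qquad \beta=\alpha+Us_d.
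$$

*For all $U,Q\ge1$, the L-MMSE estimate of $a_u$ and its error $\mathit{MSE}_a=\mathbb E(a_u-\hat a_u)^2$ are*

$$
\hat a_u=\frac\kappa\alpha\Big(T_u-\frac{s_d}{\beta}T\Big),\qquad
\mathit{MSE}_a=\sigma_a^2-\frac{\kappa^2Q}{\alpha}\Big(1-\frac{s_d}{\beta}\Big). \tag{3}
$$

*In particular, if $\sigma_a^2=\sigma_d^2=\sigma_x^2$ and $s=s_a=s_d$, then*

$$
\mathit{MSE}_a=\sigma_x^2\left(1-\frac2\pi\,\frac{\sigma_x^2}{2\sigma_x^2+1}\,
\frac{Q\,\big(s(Q+U-3)+1\big)}{\big(s(Q-2)+1\big)\big(s(Q+U-2)+1\big)}\right). \tag{4}
$$

**Remark 2.** Theorem 3 of Lan et al. (2018a) prints the numerator in (4) as $sQ(Q+U-3)+1$. The last term must be $Q$. To see this, take $U=1$ and $Q=2$. The two responses have variance $1$ and covariance $s$, and each has covariance $\kappa$ with $a_1$. The optimal error is therefore $\sigma_x^2-2\kappa^2/(1+s)$. The printed formula gives $\sigma_x^2-\kappa^2/(1+s)$, which exceeds the error $\sigma_x^2-\kappa^2$ achieved with one response alone. The correction affects neither their main theorem nor their limit as $U,Q\to\infty$.

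### 3.2 Second Case: Known Item Difficulties

For one user and known difficulties $\mathbf d$, take $\mathbf D=\mathbf 1_Q$ and $\mathbf m=-\mathbf d$ in Theorem 1. This gives Corollary 4 of Lan et al. (2018a).

**Corollary 4.** *Let $a\sim\mathcal N(\bar x,\sigma_x^2)$. Form $\bar{\mathbf y}$ and $\mathbf C_{\mathbf y}$ as in Theorem 1 from*

$$
c_i=\frac{\bar x-d_i}{\sqrt{\sigma_x^2+1}},\qquad R_{ii}=1,\qquad R_{ij}=\frac{\sigma_x^2}{\sigma_x^2+1}\quad(i\ne j),
$$

*and put $\mathbf e=2\sigma_x^2\phi(\mathbf c)/\sqrt{\sigma_x^2+1}$. The L-MMSE estimate is $\hat a=\bar x+\mathbf e^T\mathbf C_{\mathbf y}^{-1}(\mathbf y-\bar{\mathbf y})$, and its MSE is $\sigma_x^2-\mathbf e^T\mathbf C_{\mathbf y}^{-1}\mathbf e$.*

## 4. Conclusions

The L-MMSE estimator for probit regression follows from the probabilities of single responses and pairs of responses, together with one derivative. For the Rasch model, two sums then give the estimator and its error, and (3) computes all ability estimates in $O(UQ)$ operations. The derivative identity (6) below does not use the distribution of the noise. It therefore applies to other link functions, although their mean responses need not have closed forms.

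## Appendix A. Proof of Theorem 1

**Step 1: Moments of the responses.** The vector $\mathbf g=\mathbf S^{-1}(\bar{\mathbf z}-\mathbf z)$ and its negative both have law $\mathcal N(\mathbf 0,\mathbf R)$, and $y_i=1$ exactly when $g_i\le c_i$. Hence

$$
\mathbb E\mathbf y=2\Phi(\mathbf c)-\mathbf 1=\bar{\mathbf y}, \tag{5}
$$

and, for all $i$ and $j$,

$$
\mathbb E[y_iy_j]=2\,\mathbb P(y_i=y_j)-1
=2\big(\Phi_2(c_i,c_j;R_{ij})+\Phi_2(-c_i,-c_j;R_{ij})\big)-1.
$$

Thus $\mathbf C_{\mathbf y}$ is the covariance of $\mathbf y$. The noise gives every sign vector positive probability, so $\mathbf v^T\mathbf y$ has positive variance for every $\mathbf v\ne\mathbf 0$. Therefore $\mathbf C_{\mathbf y}$ is invertible.

**Step 2: Differentiating the mean.** Let $\bar{\mathbf x}$ vary, with $\mathbf C_{\mathbf x}$, $\mathbf D$, and $\mathbf m$ fixed. In $\bar{\mathbf y}=\int\mathbb E[\mathbf y\mid\mathbf x]\,p(\mathbf x)\,\mathrm d\mathbf x$, only the prior density $p$ depends on $\bar{\mathbf x}$, and $\partial p/\partial\bar{\mathbf x}=p(\mathbf x)(\mathbf x-\bar{\mathbf x})^T\mathbf C_{\mathbf x}^{-1}$. For $\bar{\mathbf x}$ in a bounded set, this derivative has norm at most $Ke^{-\|\mathbf x\|^2/K}$ for some constant $K$. Since $\mathbf y$ is bounded, we may differentiate under the integral:

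$$
\frac{\partial\bar{\mathbf y}}{\partial\bar{\mathbf x}}
=\mathbb E\big[\mathbf y(\mathbf x-\bar{\mathbf x})^T\big]\mathbf C_{\mathbf x}^{-1}
=\operatorname{Cov}(\mathbf y,\mathbf x)\,\mathbf C_{\mathbf x}^{-1}. \tag{6}
$$

By (5) and $\mathbf c=\mathbf S^{-1}(\mathbf D\bar{\mathbf x}+\mathbf m)$, the left side is $2\operatorname{diag}(\phi(\mathbf c))\,\mathbf S^{-1}\mathbf D$. Hence $\operatorname{Cov}(\mathbf y,\mathbf x)=\mathbf E$.

**Step 3: Optimality.** The error $\mathbf r=\mathbf x-\hat{\mathbf x}$ has mean zero, and $\operatorname{Cov}(\mathbf r,\mathbf y)=\mathbf E^T-\mathbf E^T\mathbf C_{\mathbf y}^{-1}\mathbf C_{\mathbf y}=\mathbf 0$. It is therefore orthogonal to every affine function of $\mathbf y$. For any affine estimator $\tilde{\mathbf x}$, this gives

$$
\mathbb E\|\mathbf x-\tilde{\mathbf x}\|^2=\mathbb E\|\mathbf r\|^2+\mathbb E\|\hat{\mathbf x}-\tilde{\mathbf x}\|^2, \tag{7}
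$$

so $\hat{\mathbf x}$ is the unique minimizer. The same orthogonality gives

$$
\mathbb E\|\mathbf r\|^2=\operatorname{tr}\operatorname{Cov}(\mathbf r,\mathbf x)
=\operatorname{tr}\big(\mathbf C_{\mathbf x}-\mathbf E^T\mathbf C_{\mathbf y}^{-1}\mathbf E\big).\qquad\blacksquare
$$

## Appendix B. Proof of Theorem 3

**Step 1: Covariances.** Here $\mathbf c=\mathbf 0$ and $\mathbf S=\sigma\mathbf I$. By Appendix A, the responses have mean zero and

$$
\operatorname{Cov}(a_u,Y_{v,j})=\kappa\,\delta_{uv}, \tag{8}
$$

where $\delta_{uv}$ is the Kronecker delta.

A standard Gaussian pair with correlation $\rho$ can be realized by projecting a planar standard Gaussian vector onto two unit vectors at angle $\theta=\arccos\rho$. The two signs differ on two opposite sectors of angle $\theta$, which together have probability $\theta/\pi$. The product of the signs thus has mean $1-2\theta/\pi=\frac2\pi\arcsin\rho$.

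Two distinct entries of $\mathbf z$ have correlation $\sigma_a^2/\sigma^2$ if they share a user, $\sigma_d^2/\sigma^2$ if they share an item, and $0$ otherwise. The corresponding responses therefore have covariance $s_a$, $s_d$, and $0$. Each response has variance $1$.

**Step 2: Two sums.** It follows that $\operatorname{Cov}(T_u,Y_{v,j})$ is $1+(Q-1)s_a$ if $v=u$, and $s_d$ otherwise. Writing this as one formula and then summing over $u$ gives

$$
\operatorname{Cov}(T_u,Y_{v,j})=\alpha\,\delta_{uv}+s_d,\qquad
\operatorname{Cov}(T,Y_{v,j})=\beta.
$$

Since $0<s_a,s_d<1$, both $\alpha$ and $\beta$ are positive. The variable $\hat a_u$ in (3) thus satisfies $\operatorname{Cov}(\hat a_u,Y_{v,j})=\kappa\,\delta_{uv}$, which matches (8). So $a_u-\hat a_u$ has mean zero and is uncorrelated with every response. As in (7), $\hat a_u$ is the L-MMSE estimate.

Finally, (8) gives $\operatorname{Cov}(a_u,T_u)=\operatorname{Cov}(a_u,T)=\kappa Q$. Hence

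$$
\mathit{MSE}_a=\operatorname{Cov}(a_u-\hat a_u,\,a_u)
=\sigma_a^2-\frac{\kappa^2Q}{\alpha}\Big(1-\frac{s_d}{\beta}\Big).
$$

For equal variances, $\alpha=s(Q-2)+1$, $\beta=s(Q+U-2)+1$, and $\beta-s=s(Q+U-3)+1$, which yields (4). $\blacksquare$
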